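# A Short Proof of the Gao–Zhang Convergence Theorem for the ADMM with a Nonseparable Objective

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Gao and Zhang on the proximal alternating direction method of multipliers (ADMM). The model has two blocks of variables, coupled by a linear constraint and by a convex term with Lipschitz gradient. The theorem assumes that the separable term of the second block is strongly convex and that the proximal terms are sufficiently positive definite. It gives an explicit $O(1/t)$ ergodic bound and, when a primal-dual solution exists, convergence of the iterates. We read one sweep through the blocks as a single inexact proximal gradient step on the augmented Lagrangian, with the gradient taken after the first block has moved. The theorem then follows, with its original constants, from three inequalities and the expansion of one square. With suitable proximal terms, the same argument covers two linearized variants, and a multi-block method in which all blocks but the first are strongly convex.

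**Keywords** ADMM · Nonseparable objective · Proximal gradient method · Convex optimization · Iteration complexity

**Mathematics Subject Classification** 90C25 · 49M27 · 68Q25

## 1 Introduction

This paper concerns the convex program

$$
\begin{array}{ll}\min & f(x,y)+h_1(x)+h_2(y)\\ \text{s.t.} & Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y.\end{array}\tag{1.1}
$$

The sets $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^q$ are closed and convex, and $b\in\mathbb R^m$. All three functions are convex, but only $f$ has to be differentiable. For a penalty $\gamma>0$, the augmented Lagrangian is

$$
\mathcal L_\gamma(x,y,\lambda)=f(x,y)+h_1(x)+h_2(y)-\lambda^{\mathrm T}(Ax+By-b)+\frac\gamma2\|Ax+By-b\|^2 .
$$

Such models arise when the variables of a constrained regression are split into groups: the regularizer splits with them, while the loss does not. Gao and Zhang [1] describe the constrained lasso and demand response control as examples.

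For $f=0$ the ADMM is well understood. Its $O(1/t)$ ergodic rate is due to He and Yuan [2] and to Monteiro and Svaiter [3], and simpler derivations were given by Sabach and Teboulle [4] and by Lu and Yang [5]. For $f\ne0$, Hong et al. [6] and Cui et al. [7] study methods that replace the coupling by an upper bound. Chen et al. [8] and Xu [9] treat quadratic $f$.

The main theorem of Gao and Zhang [1, Theorem 3.1] allows a general smooth convex $f$ and leaves it unchanged in both subproblems. If $\nabla f$ is Lipschitz, $h_2$ is strongly convex and the proximal terms are large enough, the theorem gives an $O(1/t)$ rate and convergence of the iterates to a primal-dual solution, whose existence is presupposed. The only earlier proof known to us is the original one, which follows the variational inequality method of [2].

**Our contribution** We reprove this theorem with the same hypotheses and constants. The idea is to linearize the whole smooth part of $\mathcal L_\gamma$, including the multiplier and penalty terms, at the intermediate point $(x^{k+1},y^k)$. The two block updates then merge into one inexact proximal gradient step, and the multiplier stays fixed while that step is estimated.

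This removes most of the apparatus of [1]. We need no auxiliary sequence, no monotone primal-dual mapping and no averaged multipliers. We also need neither the factorization of a nonsymmetric block matrix nor the associated identity that [1] quotes from [2].

The ingredients have known sources:

- Linearizing $f$ at $(x^{k+1},y^k)$ and absorbing the gradient error by strong convexity is the idea of [1, (7.6)].
- Adding three inequalities to estimate a proximal gradient step is the argument of Beck and Teboulle [10, Lemma 2.3].
- Combining a primal estimate at feasible points with an identity for the multiplier update follows [4, Definition 3.1 and Lemma 4.1]; see also [9].
- Viewing a coordinate sweep as a perturbed gradient step goes back at least to Luo and Tseng [11]. A class of ADMMs is identified with inexact proximal augmented Lagrangian methods in [12].
- The convergence of the iterates is deduced by the usual Fejér monotonicity argument.

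What we add is the reformulation (3.3) below, through which these tools prove the full theorem directly.

Section 2 fixes the notation, and Sect. 3 states the theorem. Sections 4 and 5 record two by-products, on which the main proof does not depend. Section 6 concludes. The theorem is proved in Appendix 1, and the by-products in Appendices 2 and 3.

## 2 Preliminaries

We write

$$
u=(x,y),\qquad w=(u,\lambda),\qquad C=(A\ \ B),\qquad r(u)=Cu-b,\qquad \|v\|_S^2=v^{\mathrm T}Sv .
$$

Let $g(u)=h_1(x)+h_2(y)$ on $\mathcal X\times\mathcal Y$ and $g=+\infty$ elsewhere, and put $h=f+g$. We take $g$ to be closed, and finite at the starting point of the algorithm. Both properties are automatic for real-valued $h_1,h_2$.

A point $u$ is *feasible* if $g(u)<\infty$ and $r(u)=0$. A pair $w^*=(u^*,\lambda^*)$ is a *primal-dual solution* if

$$
r(u^*)=0,\qquad C^{\mathrm T}\lambda^*-\nabla f(u^*)\in\partial g(u^*).\tag{2.1}
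$$

By convexity, such a pair satisfies

$$
h(u)-h(u^*)-(\lambda^*)^{\mathrm T}r(u)\ge0\quad\text{for all }u.\tag{2.2}
$$

**Assumption 2.1** The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.

On $\mathcal X\times\mathcal Y$ we have $\mathcal L_\gamma(\cdot,\lambda)=g+s_\lambda$, where the smooth part is

$$
s_\lambda(u)=f(u)-\lambda^{\mathrm T}r(u)+\frac\gamma2\|r(u)\|^2 .
$$

For this function, the classical descent lemma takes the following form.

**Lemma 2.2** *Under Assumption 2.1, for all $\lambda$ and all $u,z\in\mathcal X\times\mathcal Y$,*

$$
0\le s_\lambda(u)-s_\lambda(z)-\nabla s_\lambda(z)^{\mathrm T}(u-z)-\frac\gamma2\|r(u)-r(z)\|^2\le\frac L2\|u-z\|^2 .
$$

*Proof* The function $s_\lambda-f$ is quadratic with Hessian $\gamma C^{\mathrm T}C$. So the middle expression equals $\int_0^1(\nabla f(z+\tau(u-z))-\nabla f(z))^{\mathrm T}(u-z)\,d\tau$, whose integrand lies between $0$ and $\tau L\|u-z\|^2$. ∎

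Besides the first-order condition for a minimum, we use two textbook facts. The subdifferential of a closed proper convex function has a closed graph [13, Theorem 24.4]. If $h_2$ is $\sigma$-strongly convex, that is, if $h_2-\frac\sigma2\|\cdot\|^2$ is convex, then

$$
g(u)\ge g(u')+\xi^{\mathrm T}(u-u')+\frac\sigma2\|y-y'\|^2\quad\text{for all }u\text{ and all }\xi\in\partial g(u').\tag{2.3}
$$

## 3 Alternating Direction Method of Multipliers

Fix symmetric matrices $G$ and $H$. Starting from $x^0\in\mathcal X$, $y^0\in\mathcal Y$ and $\lambda^0\in\mathbb R^m$, the **ADMM** of [1] computes, for $k=0,1,\dots$,

$$
\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ \mathcal L_\gamma(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_G^2,\\
y^{k+1}&=\operatorname*{argmin}_{y\in\mathcal Y}\ \mathcal L_\gamma(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_H^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\, r(u^{k+1}).
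\end{aligned}\tag{3.1}
$$

We set

$$
\hat H=H+\gamma B^{\mathrm T}B,\qquad D=\operatorname{diag}(G,\hat H),\qquad z^k=(x^{k+1},y^k),\qquad \bar u_t=\frac1t\sum_{k=1}^tu^k .
$$

**Theorem 3.1** (Gao and Zhang [1]) *Let Assumption 2.1 hold and let $h_2$ be $\sigma$-strongly convex with $\sigma>0$. Suppose that $G\succ0$ and $H\succ\kappa I$, where $\kappa=L+L^2/\sigma$.*

*(a) If (1.1) has an optimal solution $u^*$, then for all integers $t\ge1$ and all $\rho\ge0$,*

$$
h(\bar u_t)-h(u^*)+\rho\|r(\bar u_t)\|\le\frac1{2t}\Big(\operatorname{dist}(x^0,\mathcal X^*)_G^2+\operatorname{dist}(y^0,\mathcal Y^*)_{\hat H}^2+\frac1\gamma\big(\rho+\|\lambda^0\|\big)^2\Big).\tag{3.2}
$$

*Here $\mathcal X^*\times\mathcal Y^*$ is the set of optimal solutions, and the subscripts give the norms in which the distances are measured.*

*(b) If a primal-dual solution exists, then $\{w^k\}$ converges to one.*

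The existence hypotheses are implicit in [1], since the conclusions refer to these solutions. The optimal set is a product because strong convexity makes the optimal $y$ unique.

The proof, in Appendix 1, begins by writing the two block updates as

$$
0\in\partial g(u^{k+1})+\nabla s_{\lambda^k}(z^k)+(0,e^k)+D(u^{k+1}-u^k),\qquad\|e^k\|\le L\|y^{k+1}-y^k\| .\tag{3.3}
$$

This is a proximal gradient step from $u^k$ in the metric $D$, with the gradient evaluated at $z^k$. Its error lies entirely in the strongly convex block. The constants of the theorem can be read from it: $D$ is the metric in (3.2), linearization costs $L$, and the error costs $L^2/\sigma$.

## 4 Variants of the ADMM

Two methods of [1] simplify the subproblems in (3.1). The alternating proximal gradient method of multipliers (**APGMM**) replaces $f$ in both subproblems by its linearization at $u^k$. The hybrid **ADM-PG** keeps the $x$-subproblem and replaces $f$ in the $y$-subproblem by its linearization at $z^k$. Neither method produces an error $e^k$, so strong convexity is not needed. Appendix 2 recovers [1, Theorems 4.1 and 4.3] in this way.

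**Theorem 4.1** (Gao and Zhang [1]) *Let Assumption 2.1 hold and let $H\succ LI$. Run the APGMM with $G\succ LI$, or the ADM-PG with $G\succ0$. For every optimal solution $u^*$, every integer $t\ge1$ and every $\rho\ge0$,*

$$
h(\bar u_t)-h(u^*)+\rho\|r(\bar u_t)\|\le\frac1{2t}\Big(\|u^*-u^0\|_D^2+\frac1\gamma\big(\rho+\|\lambda^0\|\big)^2\Big).
$$

*If a primal-dual solution exists, then $\{w^k\}$ converges to one.*

## 5 The General Multi-Block Model

With the same standing assumptions on the sets and functions, consider

$$
\min\ f(x_1,\dots,x_n)+\sum_{i=1}^nh_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b,\quad x_i\in\mathcal X_i .
$$

The **multi-block ADMM** minimizes $\mathcal L_\gamma+\frac12\|x_i-x_i^k\|_{H_i}^2$ over $x_i\in\mathcal X_i$ for $i=1,\dots,n$ in turn, using the latest values of the other blocks. It then updates $\lambda$ as in (3.1). To keep the earlier notation, put

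$$
x=x_1,\quad y=(x_2,\dots,x_n),\quad A=A_1,\quad B=(A_2\ \cdots\ A_n),\quad G=H_1,\quad H=\operatorname{diag}(H_2,\dots,H_n).
$$

Let $U$ be the strictly upper block triangular part of $B^{\mathrm T}B$, with spectral norm $\|U\|$.

**Theorem 5.1** *Let Assumption 2.1 hold and let $h_2,\dots,h_n$ be $\sigma$-strongly convex with $\sigma>0$. For any $\gamma>0$, put $K=\sqrt{n-1}\,L+\gamma\|U\|$. If $G\succ0$ and $H\succ(L+K^2/\sigma)I$, then statements (a) and (b) of Theorem 3.1 hold for the multi-block ADMM.*

The proof is in Appendix 3. For $n=2$ we have $K=L$, and the statement is Theorem 3.1.

This result does not contain [1, Theorem 5.5]. That theorem bounds $\gamma$ from above and uses a dual stepsize smaller than $\gamma$, whereas here $\gamma$ is arbitrary and the proximal terms grow with it. For $f=0$ this trade-off is known. It appears in [14] when all blocks are strongly convex, and in [15] for three blocks of which one is strongly convex.

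## 6 Concluding Remarks

In the proof of Theorem 3.1, the constant $L$ is used only on the segment from $z^k$ to $u^{k+1}$, and only for $\nabla_yf$. It therefore suffices that $\nabla f$ be continuous and that $\nabla_yf(x,\cdot)$ be $L$-Lipschitz for each $x\in\mathcal X$.

Strong convexity enters the estimates once, to absorb $e^k$. For quadratic $f$, the iterates are known to converge without it [8]. Our argument does not decide whether the same is true for general $f$.

## Appendix: Proofs of the Convergence Theorems

### Appendix 1: Proof of Theorem 3.1

Define the nonnegative quantity

$$
\delta_k=\tfrac12\|x^{k+1}-x^k\|_G^2+\tfrac12\|y^{k+1}-y^k\|_{H-\kappa I}^2+\tfrac\gamma2\|r(z^k)\|^2 .
$$

**Proposition A.1** *Under the hypotheses of Theorem 3.1, for every $k\ge0$ and every feasible $u$,*

$$
\mathcal L_\gamma(u^{k+1},\lambda^k)-h(u)+\delta_k\le\tfrac12\|u-u^k\|_D^2-\tfrac12\|u-u^{k+1}\|_D^2 .\tag{A.1}
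$$

*Proof* Write $s=s_{\lambda^k}$, $z=z^k$, $u^+=u^{k+1}$ and $d=y^{k+1}-y^k$. The optimality conditions of the two subproblems are

$$
0\in\partial g(u^+)+\big(\nabla_xs(z)+G(x^+-x^k),\ \nabla_ys(u^+)+Hd\big).
$$

Here $\nabla_ys(u^+)=\nabla_ys(z)+\gamma B^{\mathrm T}Bd+e^k$, where $e^k=\nabla_yf(u^+)-\nabla_yf(z)$ has norm at most $L\|d\|$. This proves (3.3).

Apply (2.3) to the subgradient supplied by (3.3), and use $(e^k)^{\mathrm T}(y-y^+)-\frac\sigma2\|y-y^+\|^2\le\frac1{2\sigma}\|e^k\|^2$. This gives the first inequality below. The other two are the upper and lower bounds of Lemma 2.2, with $r(u^+)-r(z)=Bd$ and $r(u)=0$:

$$
\begin{aligned}
g(u^+)-g(u)&\le\nabla s(z)^{\mathrm T}(u-u^+)+(u^+-u^k)^{\mathrm T}D(u-u^+)+\tfrac{L^2}{2\sigma}\|d\|^2,\\
s(u^+)-s(z)&\le\nabla s(z)^{\mathrm T}(u^+-z)+\tfrac L2\|d\|^2+\tfrac\gamma2\|Bd\|^2,\\
s(z)-s(u)&\le\nabla s(z)^{\mathrm T}(z-u)-\tfrac\gamma2\|r(z)\|^2 .
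\end{aligned}\tag{A.2}
$$

Add the three lines. The left sides sum to $\mathcal L_\gamma(u^+,\lambda^k)-h(u)$, and the gradient terms cancel. By the definitions of $D$ and $\kappa$, the squared terms sum to $\frac12\|u^+-u^k\|_D^2-\delta_k$. Now (A.1) follows from

$$
(u^+-u^k)^{\mathrm T}D(u-u^+)+\tfrac12\|u^+-u^k\|_D^2=\tfrac12\|u-u^k\|_D^2-\tfrac12\|u-u^+\|_D^2 .\qquad∎
$$

*Proof of Theorem 3.1* For any $\lambda$, expanding the square of $\lambda^{k+1}-\lambda=(\lambda^k-\lambda)-\gamma r(u^{k+1})$ gives

$$
\mathcal L_\gamma(u^{k+1},\lambda^k)=h(u^{k+1})-\lambda^{\mathrm T}r(u^{k+1})+\tfrac1{2\gamma}\big(\|\lambda-\lambda^{k+1}\|^2-\|\lambda-\lambda^k\|^2\big).
$$

Put $V_k(w)=\frac12\|u-u^k\|_D^2+\frac1{2\gamma}\|\lambda-\lambda^k\|^2$. For every $w=(u,\lambda)$ with $u$ feasible, (A.1) becomes

$$
h(u^{k+1})-h(u)-\lambda^{\mathrm T}r(u^{k+1})+\delta_k\le V_k(w)-V_{k+1}(w).\tag{A.3}
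$$

(a) Take $u=u^*$ and average (A.3) over $k=0,\dots,t-1$. Since $h$ is convex and $r$ is affine,

$$
h(\bar u_t)-h(u^*)-\lambda^{\mathrm T}r(\bar u_t)\le\frac1{2t}\Big(\|u^*-u^0\|_D^2+\frac1\gamma\|\lambda-\lambda^0\|^2\Big).
$$

Choose $\lambda$ of norm $\rho$ with $-\lambda^{\mathrm T}r(\bar u_t)=\rho\|r(\bar u_t)\|$. Then $\|\lambda-\lambda^0\|\le\rho+\|\lambda^0\|$, and taking the infimum over $u^*\in\mathcal X^*\times\mathcal Y^*$ gives (3.2).

(b) For every primal-dual solution $w^*$, (A.3) and (2.2) give

$$
V_{k+1}(w^*)+\delta_k\le V_k(w^*).\tag{A.4}
$$

Hence $\{w^k\}$ is bounded and $\delta_k\to0$. Since $G\succ0$ and $H\succ\kappa I$, it follows that $u^{k+1}-u^k\to0$, $e^k\to0$ and $r(z^k)\to0$.

Let $w^k\to w^\infty$ along a subsequence. Along it, $z^k$ and $u^{k+1}$ also tend to $u^\infty$. Therefore $r(u^\infty)=0$ and $\nabla s_{\lambda^k}(z^k)\to\nabla f(u^\infty)-C^{\mathrm T}\lambda^\infty$. As $\partial g$ has a closed graph, passing to the limit in (3.3) shows that $w^\infty$ satisfies (2.1).

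By (A.4), $V_k(w^\infty)$ is then nonincreasing. It tends to zero along the subsequence, so it tends to zero, and $w^k\to w^\infty$. ∎

### Appendix 2: Proof of Theorem 4.1

Let $v^k=u^k$ for the APGMM and $v^k=z^k$ for the ADM-PG. Let $f_k$ be the linearization of $f$ at $v^k$, and define $s_{\lambda^k}$ with $f_k$ in place of $f$. For either method, the optimality conditions are then (3.3) with $e^k=0$.

Since $f_k$ is affine and $g$ is convex, (A.2) holds without its two terms containing $L$. Thus (A.1) holds for $f_k$ with $\kappa=0$. Moreover,

$$
f_k(u)\le f(u),\qquad f(u^{k+1})\le f_k(u^{k+1})+\tfrac L2\|u^{k+1}-v^k\|^2 .
$$

So (A.1) holds for $f$ with

$$
\delta_k=\tfrac12\|x^{k+1}-x^k\|_G^2+\tfrac12\|y^{k+1}-y^k\|_H^2-\tfrac L2\|u^{k+1}-v^k\|^2+\tfrac\gamma2\|r(z^k)\|^2 .
$$

By the hypotheses on $G$ and $H$, the first three terms are a positive definite quadratic form in $u^{k+1}-u^k$. The proof of Theorem 3.1 now applies, because $v^k\to u^\infty$ along the subsequence chosen there. ∎

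### Appendix 3: Proof of Theorem 5.1

Let $z_i$ be the point reached in iteration $k$ after block $i$ has been updated, so that $z_1=z^k$. Write $d=y^{k+1}-y^k=(d_2,\dots,d_n)$ and $s=s_{\lambda^k}$. For $i\ge2$, the optimality condition of block $i$ involves the partial gradient

$$
\nabla_is(z_i)=\nabla_is(z^k)+\gamma A_i^{\mathrm T}Bd+e_i^k,\qquad
e_i^k=\nabla_if(z_i)-\nabla_if(z^k)-\gamma\sum_{j>i}A_i^{\mathrm T}A_jd_j .
$$

Hence the inclusion in (3.3) holds with $e^k=(e_2^k,\dots,e_n^k)$. Since $\|z_i-z^k\|\le\|d\|$, we have $\|e^k\|\le K\|d\|$. Appendix 1 now applies with $K^2$ in place of $L^2$ in the first line of (A.2), and with $\kappa=L+K^2/\sigma$. ∎
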